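# SPS with More Nodes than Slots: Near-Linear Age of Information and Its Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the Age of Information (AoI) of semi-persistent scheduling (SPS) when $V$ nodes share a frame of only $m<V$ slots. The channel is a fully connected, frame-synchronous collision channel. Each reservation ends with a fixed probability $p\in(0,1)$ per frame, and the node then moves to a previously empty slot. Suppose first that a node which finds no empty slot stays silent for one reservation. We prove that, as $V/m\to\infty$, the stationary AoI becomes exponentially distributed with mean $V\ln(V/m)/p$, up to a factor in the rate that is within $10^{-5}$ of one for $p\le1/2$. If such a node instead picks a random slot, so that nobody is ever silent, there is a phase transition. For constants $c_1,A_1$ depending on $p$, the same law holds when $V\le c_1m^2/\ln m$, while the AoI is at least exponential in $V/m$ when $V\ge A_1m^2/\ln m$. Finally, an idealized version of the 3GPP rule that keeps a fixed fraction of the slots selectable makes the AoI at least exponential in $V/m$ for every frame size. The proofs use no independence approximation.

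## I. Introduction

Vehicles that coordinate their movements need recent information about each other. On the NR-V2X sidelink they obtain it through SPS: each node reserves one slot per frame, keeps it for a random time, and then moves to a slot that it has sensed to be empty. Since road traffic determines the number of nodes, it is natural to ask what this mechanism does when the nodes outnumber the slots.

One expects a rapid breakdown. The nodes receive no acknowledgments, do not know $V$, and transmit in every frame. If they chose their slots independently, a transmission would succeed with probability about $e^{-V/m}$.

We show that SPS does far better. When empty slots are scarce, all reselecting nodes crowd into the same few slots. Nobody can enter an occupied slot, so each crowd thins out as its reservations expire, and often a single node is left. Every slot thus runs a sequence of leader elections, each lasting on the order of $\ln(V/m)$ frames.

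### A. Prior Work

Our starting point is the Markov model of Bezmenov, Frey, Utkovski and Stanczak [1]. They approximate the AoI distribution for $V<m$. They treat successive reservations as independent and, for evaluation, replace the number of empty slots by its mean. That mean comes from a fixed-point equation of Rolich, Turcanu, Vinel and Baiocchi [2]; see also [3].

The model in [4] also assumes fewer nodes than slots. The model in [5] includes the standard's minimum fraction of selectable resources and is aimed at under-saturated networks. In [6], SPS is simulated at loads up to $1.1$, with packets dropped when resources are lacking. We know of no earlier scaling law for the AoI of overloaded SPS.

Several ingredients of our analysis are classical. Contention by geometric holding times is used deliberately in the elimination phase of HIPERLAN [7]. The probability that such a contest has a unique winner, including its small periodic fluctuation, is studied in [8]. Bistability of random access is familiar from ALOHA [9]. Our concentration proof borrows the idea of entropy inequalities for monotone and kinetic approximations of conservation laws [10], [11].

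### B. Contribution and Outline

For geometric reservation counters and a fully connected collision channel, we obtain the following results.

- We determine the average AoI and the age-violation probability in heavy overload when nodes that find no empty slot fall silent. The result is uniform in the frame size.
- For the same rule and $m/2\le V\le m^2$, we prove exponential concentration of the number of empty slots. This justifies, for large frames and loads in $[1/2,1)$, the constant-empty-slots assumption of [1], [2].
- When nodes never fall silent, we show that the near-linear AoI persists up to order $m^2/\ln m$ nodes and collapses beyond that order.
- We show that always offering a fixed fraction of the least occupied slots removes the effect.

*Paper Outline:* Section II defines the model, Section III states the results, Section IV discusses the assumptions, and Section V concludes. The proofs are in the appendices.

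*Notation:* We write $\rho:=V/m$, $q:=1-p$ and $\ell:=\ln(1/q)$. The letters $c$ and $A$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$, as do the constants in $O(\cdot)$.

## II. System Model

There are $V\ge2$ nodes. Slot $t$ belongs to frame $k(t):=\lfloor t/m\rfloor$, and each frame has positions $0,\dots,m-1$. Let $N(x)$ be the number of positions that are empty in frame $x$.

We follow one tagged node. Its *frame state* $\Lambda(x)$ is the number of nodes transmitting in its position in frame $x$, with $\Lambda(x):=0$ if it is silent. Its update is received exactly when $\Lambda(x)=1$, which is called a *singleton*.

### A. Age of Information

As in [1], samples are taken at the start of each frame. Thus the AoI is $\Delta(t):=t-mx$, where $x$ is the frame of the latest singleton at or before slot $t$. With the *collision duration* $C(x):=\min\{j\ge0:\Lambda(x-j)=1\}$, we have

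$$mC(k(t))\le\Delta(t)\le mC(k(t)-1)+2m.\tag{1}$$

### B. Channel Access Model

At the start of each frame $x$, every node independently *reselects* with probability $p$ (the ending probability $p_{\mathrm E}$ of [1]). Otherwise it continues its current reservation. A reselecting node starts a new reservation in a position drawn uniformly from those that were empty in frame $x-1$.

For $V\ge m$ there may be no such position. We consider two ways to complete the protocol.

- **Silent rule (S).** If $N(x-1)=0$, the node is silent until its next reselection.
- **Blind rule (B).** If $N(x-1)=0$, the node draws uniformly from all $m$ positions.

For $V<m$, both are exactly the model of [1].

The standard instead enlarges the candidate set until it contains a minimum fraction of the resources, such as 20% (see [4], [5]). We idealize this as follows.

- **Floor rule (F).** For a fixed $\alpha\in(0,1]$, the node draws uniformly from the $\max\{N(x-1),\lceil\alpha m\rceil\}$ positions with the fewest transmissions in frame $x-1$. Ties are broken by position index.

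Each rule gives a finite Markov chain with a unique stationary distribution (Section IV-B). Probabilities refer to it unless an initial state is mentioned.

## III. Main Results

### A. The AoI in overload

The function

$$f(z):=\ell\sum_{k\in\mathbb Z}zq^ke^{-zq^k},\qquad z>0,$$

is positive and continuous, and $f(qz)=f(z)$. Let $f_-$ and $f_+$ be its minimum and maximum. By Poisson summation, its Fourier coefficients as a function of $\ln z$ are $\Gamma(1-2\pi\mathrm ij/\ell)$, $j\in\mathbb Z$. Hence

$$|f_\pm-1|\le2\sum_{j\ge1}\left(\frac{2\pi^2j/\ell}{\sinh(2\pi^2j/\ell)}\right)^{1/2}.$$

This is below $10^{-5}$ for $p\le1/2$ and below $10^{-38}$ for $p\le0.1$.

**Theorem 1.** *Fix $p\in(0,1)$ and use rule (S). Along any sequence of pairs $(V,m)$ with $\rho\to\infty$, for every $y>0$ and uniformly in $t$,*

$$e^{-f_+y}-o(1)\le\mathbb P\Big(\Delta(t)>y\,\frac{V\ln\rho}{p}\Big)\le e^{-f_-y}+o(1),\tag{2}$$

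$$\frac{1-o(1)}{f_+}\,\frac{V\ln\rho}{p}\le\mathbb E[\Delta(t)]\le\frac{1+o(1)}{f_-}\,\frac{V\ln\rho}{p}.\tag{3}$$

The proof is in Appendix A. At most one update is delivered per slot, so every protocol has a network-average AoI of at least $(V-1)/2$. SPS comes within a factor $O(\ln\rho)$ of this bound without adapting any parameter to $V$.

### B. The number of empty slots

To remove the silence from Theorem 1, we must know how rarely the empty slots run out. For real $n>0$, define

$$\varphi_0(n):=n,\qquad\varphi_j(n):=n\big(1-e^{-pVq^{j-1}/n}\big)\quad(j\ge1),$$

and put $\varphi_j(0):=0$. These functions are increasing. Let $n_*$ be the unique solution of

$$\sum_{j\ge0}\varphi_j(n_*)=m,\tag{4}$$

a Poisson form of the fixed point in [2]. Put $K:=\lceil4\ln m/\ell\rceil$ and $T_0:=K^5$. For $V\le m^2$ we have $\sum_{j>K}\sup_n\varphi_j(n)\le Vq^K\le1$, and therefore

$$\frac{m-1}{K+1}\le n_*\le m.\tag{5}$$

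**Theorem 2.** *Fix $p\in(0,1)$ and $\varepsilon\in(0,1/2]$, and use rule (S). There are $c>0$ and $m_0$, depending on $p$ and $\varepsilon$, such that for $m\ge m_0$, $m/2\le V\le m^2$, any state in frame $0$ and any $x\ge T_0$,*

$$\mathbb P\big(|N(x)-n_*|>\varepsilon n_*\big)\le e^{-cn_*}.$$

The proof is in Appendix B.

### C. How many nodes a frame can carry

**Theorem 3.** *Fix $p\in(0,1)$, let $m\ge2$, and use rule (B). There are constants $c_1,A_1>0$, depending only on $p$, with the following properties.*

*(a) Statements (2) and (3) hold along any sequence with $\rho\to\infty$ and $V\le c_1m^2/\ln m$.*

*(b) If $V\ge A_1m^2/\ln m$, then $\mathbb P(\Lambda(x)=1)\le e^{-p\rho/3}$.*

The proof is in Appendix C. By (1) and a union bound,

$$\mathbb P(\Delta(t)\le m\theta)\le(\theta+1)\,\mathbb P(\Lambda(x)=1).\tag{6}$$

In case (b), the AoI therefore exceeds $me^{p\rho/6}$ with probability at least $1-2e^{-p\rho/6}$. A constant-factor increase in $V$ takes the AoI from order $m^2$ to at least $e^{cm/\ln m}$.

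The intuition is a competition between two rare events. A working network runs out of empty slots with probability $e^{-\Theta(m/\ln\rho)}$. Once this happens, blind reselections refill every slot, and recovery has probability $e^{-\Theta(\rho)}$. The exponents balance when $\rho$ is of order $m/\ln m$.

### D. The effect of a candidate floor

**Theorem 4.** *Fix $p\in(0,1)$ and $\alpha\in(0,1]$, and use rule (F). There are $c,A>0$, depending on $p$ and $\alpha$, such that $\mathbb P(\Lambda(x)=1)\le Ae^{-c\rho}$ for all $V$ and $m$.*

The proof is in Appendix D. By (6), the AoI is at least exponential in $\rho$, however large the frame. The floor sends new nodes into exactly those slots whose elections are closest to finishing.

### E. Numerical illustration

At fixed load, the success probability has an explicit limit, proved in Appendix C.

**Corollary 1.** *Fix $p\in(0,1)$ and $\rho\ge1$, and let $m\to\infty$ with $V=\rho m$. Under (S) and under (B),*

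$$\mathbb P(\Lambda(x)=1)\to\sum_{k\ge0}pq^ke^{-\lambda q^k},\qquad\text{where}\quad\lambda=p\rho\Big(1+\sum_{k\ge0}\big(1-e^{-\lambda q^k}\big)\Big).$$

For $p=0.1$, this gives the following limiting numbers of successful transmissions per slot.

| Load $\rho$ | $\lambda$ | SPS | Independent slot choices, $\rho e^{-\rho}$ |
|---|---|---|---|
| 10 | 42.6 | 0.22 | $4.5\cdot10^{-4}$ |
| 100 | 690 | 0.14 | $3.7\cdot10^{-42}$ |

## IV. Assumptions

### A. Connectivity and sensing

We keep the channel assumptions of [1]. All nodes hear each other, collided slots are sensed as occupied, and reselections use the previous frame only. Hidden nodes or missed detections would let nodes enter a running election, and our results do not cover them. Rule (F) further assumes that all nodes rank the positions identically, so Theorem 4 is not a statement about the full standard.

### B. Stationarity

Under each rule, the state with all nodes in position $0$ is reachable from every state. All nodes can move to one common position, under (S) possibly after a frame of silence. If that position is not $0$, they can then all move to $0$. The stationary distribution is therefore unique, and so it is invariant under relabeling the nodes. A frame has at most $m$ singletons, which gives

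$$\mathbb P(\Lambda(x)=1)\le1/\rho.\tag{7}$$

### C. Asymptotic regime

The ending probability is fixed throughout. Theorem 3 identifies the order of the critical population, but $c_1$ and $A_1$ do not match. It gives no numerical threshold for a particular frame size.

## V. Conclusion

In the fully connected model with geometric counters, moving only to empty slots turns overloaded SPS into a system of parallel leader elections with an AoI of order $V\ln(V/m)$. This needs no node ever to fall silent until $V$ is of order $m^2/\ln m$, but it is lost under the floor rule. Open problems include the constant in the critical population and the amount of sensing error that the mechanism tolerates.

## Appendix A: Proof of Theorem 1

Rule (S) applies and $\rho\to\infty$. Put $T:=\lceil\sqrt\rho\rceil$ and $r:=p/(\rho\ln\rho)$. A reservation *wins* if it contains a singleton.

**Lemma 1.** *Given the history through frame $x-1$, a reservation of the tagged node that starts in frame $x$ wins with probability $w(N(x-1))$. Here $w(0)=0$ and, uniformly in $1\le n\le m$,*

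$$w(n)=\frac{n}{\ell V}\big(f(pV/n)+o(1)\big).$$

*In particular, $\max_nw(n)=O(1/\rho)$.*

*Proof.* Nobody enters an occupied position. As observed in [1], a reservation therefore wins exactly when its last transmission is a singleton.

The reservation has length $b$ with probability $pq^{b-1}$. Each other node independently joins it at the start and stays for $b$ frames with probability $pq^{b-1}/n$. With $z_b:=pVq^{b-1}/n$, we obtain

$$w(n)=\frac nV\sum_{b\ge1}z_b(1-z_b/V)^{V-1}.$$

The summands are at most $z_be^{-z_b/2}$. Those with $z_b\notin[1/R,R]$ thus have a uniformly small sum when $R$ is large, and the same holds in the series for $f$. The remaining summands are bounded in number and uniformly approach $z_be^{-z_b}$. Since $z_1\ge p\rho\to\infty$, the claim follows. ∎

**Lemma 2.** *Uniformly in the state in frame $0$,*

$$\frac1T\sum_{x=0}^{T-1}\mathbb E[N(x)]=(1+o(1))\frac{\ell m}{\ln\rho}.$$

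*Proof.* Let $I(x)$ count the positions occupied throughout frames $0,\dots,x$. Each holds a node that has not reselected, so $\mathbb E[I(x)]\le\min\{m,Vq^x\}$. Classifying the other positions by the last frame $x-j$ in which they were empty gives

$$m=\mathbb E[I(x)]+\sum_{j=0}^x\mathbb E[\psi_j(N(x-j))],$$

where $\psi_0(n):=n$, $\psi_j(0):=0$ and $\psi_j(n):=n(1-(1-z_j/V)^V)$ for $j,n\ge1$.

Sum over $x<T$, and extend the sum attached to each $N(y)$, $y<T$, to all $j\ge0$. The added terms and the terms $\mathbb E[I(x)]$ total at most

$$\sum_{j\ge0}(j+1)\min\{m,Vq^{j-1}\}=O(m\ln^2\rho)=o(mT).$$

From $1-e^{-z_j}\le\psi_j(n)/n\le\min\{1,z_j\}$ we get $\sum_j\psi_j(n)=n(\ln(V/n)/\ell+O(1))$. Since $V/n\ge\rho\to\infty$,

$$\frac1T\sum_{x<T}\mathbb E\Big[N(x)\ln\frac V{N(x)}\Big]=(1+o(1))\,\ell m,$$

where the expression in brackets is $0$ if $N(x)=0$. Finally, $n\ln(a/n)\le a$ with $a=m/\ln\rho$ gives

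$$n\ln\rho\le n\ln(V/n)\le n\ln(\rho\ln\rho)+m/\ln\rho\qquad(0\le n\le m).$$

The last two displays prove the lemma. ∎

Let $\sigma$ be the first frame $x\ge1$ with $\Lambda(x)=1$. Let $\sigma'\ge\sigma$ be the first such frame in a reservation started after frame $0$.

**Lemma 3.** *Uniformly in the state in frame $0$, for every $y>0$,*

$$e^{-f_+y}-o(1)\le\mathbb P(r\sigma'>y)\le e^{-f_-y}+o(1).$$

*Moreover, for large $\rho$, $\mathbb P(\sigma'>\theta)\le Ae^{-cr\theta}$ for all $\theta\ge0$.*

*Proof.* Let $x_0\ge1$ be the first reselection frame of the tagged node, and let $x_{i+1}$ be its first reselection frame after $x_i+T$. Let $Z_i$ count its winning reservations started in frames $x_i,\dots,x_i+T$.

Condition on $x_i$ and the history before that frame, which determines $Z_0,\dots,Z_{i-1}$. The reservation started at $x_i$ contributes $O(1/\rho)=o(rT)$ to the conditional mean of $Z_i$. Frame $x_i+j$ contributes $p\,\mathbb E[w(N(x_i+j-1))]$ for $1\le j\le T$. By Lemmas 1 and 2,

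$$rT(f_--o(1))\le\mathbb E[Z_i]\le rT(f_++o(1)).$$

The outcome of a reservation is known when the next one starts. Hence

$$\mathbb E\binom{Z_i}2\le T\max_nw(n)\,\mathbb E[Z_i]=o(\mathbb E[Z_i]).$$

By Bonferroni's inequality, the conditional probability of $Z_i\ge1$ obeys the same bounds as the mean. So $G:=\min\{i:Z_i\ge1\}$ satisfies, uniformly in $k$,

$$\big(1-rT(f_++o(1))\big)^k\le\mathbb P(G\ge k)\le\big(1-rT(f_--o(1))\big)^k.$$

We have $x_G\le\sigma'<x_{G+1}$. Also, $x_k-kT$ is a sum of $k+1$ independent geometric variables, so $\mathbb P(x_k>k(T+A))\le e^{-k}$ for a suitable $A$. With $k:=\lfloor\theta/(T+A)\rfloor$,

$$\mathbb P(G\ge\lceil\theta/T\rceil)\le\mathbb P(\sigma'>\theta)\le\mathbb P(G\ge k)+e^{-k}.$$

Both claims follow because $T\to\infty$ and $rT\to0$. ∎

*Proof of Theorem 1.* In the stationary state, $C(x)$ has the distribution of $\sigma-1$. If $\sigma\ne\sigma'$, then either the initial reservation survives $T$ more frames or a singleton occurs in those frames. By (7),

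$$\mathbb P(\sigma\ne\sigma')\le q^T+T/\rho\to0.\tag{8}$$

Now (1) and Lemma 3 give (2). The uniform exponential tail in Lemma 3 allows us to integrate over $y$, which gives (3). ∎

## Appendix B: Proof of Theorem 2

By the Markov property, it suffices to consider $x=T_0$. Throughout, $m$ is large. Set $N(y):=0$ for $y<0$, and define the error in the balance equation (4) as

$$\eta_x:=\sum_{j\ge0}\varphi_j(N(x-j))-m.$$

Put $a_x:=\max\{n_*,N(x-1),\dots,N(x-K)\}$. For $\delta\in(0,1]$, let

$$\mathcal E_\delta:=\Big\{\sum_{x=K}^{T_0}\eta_x^2/a_x\le\delta^2n_*\Big\}.$$

We first show that $\mathcal E_\delta$ is very likely. We then show deterministically that it forces $N(T_0)$ to be close to $n_*$.

### A. Bounding the noise

**Lemma 4.** *For fixed $\delta$ and large $m$, $\mathbb P(\mathcal E_\delta^{\,c})\le e^{-c\delta^2n_*}$.*

*Proof.* **Step 1: change of measure.** Draw the length of each reservation when it starts, and draw the remaining lengths of the initial reservations in frame $0$. In frame $y$, some number $M_y$ of reservations start. Each has an independent geometric length and an independent uniform variable that selects its position. If no position is empty, it occupies none.

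The number $M_y$ is determined by the earlier draws. Unconditionally, $M_1,\dots,M_{T_0}$ are independent $\mathrm{Bin}(V,p)$ variables.

Let $\mathbb Q$ be the law of the same construction with each $M_y$ drawn independently from the Poisson distribution $\pi$ of mean $pV$. Then $d\mathbb P/d\mathbb Q=\prod_y1/\pi(M_y)$ when every $M_y$ has its required value, and it is zero otherwise.

The binomial law is the law of a $\mathrm{Poisson}(pV)$ variable given that its sum with an independent $\mathrm{Poisson}(qV)$ variable is $V$. By Stirling's bound, its mass function is at most $e\sqrt V\,\pi$. Therefore

$$\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]=\mathbb E_{\mathbb P}\prod_y\frac1{\pi(M_y)}\le\big(e\sqrt V(V+1)\big)^{T_0}.$$

By Cauchy–Schwarz,

$$\mathbb P(\mathcal E_\delta^{\,c})\le m^{AT_0}\,\mathbb Q(\mathcal E_\delta^{\,c})^{1/2}.\tag{9}$$

We now work under $\mathbb Q$. For each position $i$ that is empty in frame $y$, let $X_{y,i}\ge0$ be the length of the longest reservation starting there in frame $y+1$. Given the draws through frame $y$, with $N(y)=n$, these variables are independent and satisfy $\mathbb Q(X_{y,i}\ge j)=\varphi_j(n)/n$. Classifying positions as in Lemma 2 gives

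$$\eta_x=-I(x)-\sum_{y=0}^{x-1}\sum_i\Big(\mathbf 1\{X_{y,i}\ge x-y\}-\frac{\varphi_{x-y}(N(y))}{N(y)}\Big).\tag{10}$$

**Step 2: one busy period.** Let $L(n):=\lceil\ln(2V/n)/\ell\rceil\ge0$, so that $q^{L(n)}\le n/(2V)<q^{L(n)-1}$. Write $X=X_{y,i}$, $L=L(n)$ and $R:=|X-L|$. For $j\ge1$,

$$\mathbb Q(X\ge L+j)\le q^{j-1},\qquad\mathbb Q(X\le L-j)\le e^{-pq^{1-j}/2}.$$

Thus $\mathbb Q(R\ge j)\le Aq^j$.

Take deterministic numbers $\gamma_x$ with $|\gamma_x|\le\ell/4$ that vanish outside $[K,T_0]$, and put

$$Y:=\sum_{j\ge1}\gamma_{y+j}\big(\mathbf 1\{X\ge j\}-\mathbf 1\{L\ge j\}\big).$$

This sum has at most $R$ nonzero terms, all with $|j-L|\le R$. Hence $|Y|\le\ell R/4$ and $Y^2\le R\sum_{j\ge1,\,|j-L|\le R}\gamma_{y+j}^2$. It follows that

$$\ln\mathbb E\,e^{-(Y-\mathbb EY)}\le\mathbb E[e^{-Y}-1+Y]\le\mathbb E[Y^2e^{|Y|}]\le A\sum_{j\ge1}\gamma_{y+j}^2\,q^{|j-L|/2}.\tag{11}$$

**Step 3: all busy periods.** For $1\le n\le a\le m$, we have $L(n)\ge L(a)$ and $n\le aq^{L(n)-L(a)-1}$. So

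$$nq^{|j-L(n)|/2}\le(a/q)\,q^{|j-L(a)|/2}.$$

We also have $nq^{|j-L(n)|/2}\le A\sqrt{nV}q^{j/2}\le Am^{3/2}q^{j/2}$. Using the first bound for $j\le K$ and the second for $j>K$ yields

$$\sum_{j\ge1}N(x-j)\,q^{|j-L(N(x-j))|/2}\le Aa_x,\tag{12}$$

where terms with $N(x-j)=0$ are omitted.

Next, $\sum_{x\ge K}I(x)$ is at most the total time for which the initial reservations last from frame $K$ onward. Each lasts at least $j\ge1$ such frames with probability $q^{K+j-1}$, independently. Thus

$$\mathbb E\exp\Big(\frac\ell4\sum_{x\ge K}I(x)\Big)\le(1+Aq^K)^V\le2.$$

Fix a sequence $\mathbf n\in\{0,\dots,m\}^{T_0+1}$, and let $F_{\mathbf n}$ be the event $(N(0),\dots,N(T_0))=\mathbf n$. On it the $a_x$ are deterministic. Successive conditioning in (10), using (11) and (12), gives

$$\mathbb E\Big[\mathbf 1_{F_{\mathbf n}}\exp\sum_x\gamma_x\eta_x\Big]\le2\exp\Big(A\sum_x\gamma_x^2a_x\Big).$$

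For a Euclidean unit vector $(u_x)_{K\le x\le T_0}$, take $\gamma_x=c\delta u_x\sqrt{n_*/a_x}$ with $c$ small. Markov's inequality gives

$$\mathbb Q\Big(F_{\mathbf n},\ \sum_xu_x\eta_x/\sqrt{a_x}\ge\delta\sqrt{n_*}/2\Big)\le2e^{-c\delta^2n_*}.$$

The unit sphere has a $1/2$-net of at most $5^{T_0+1}$ points. A union bound over this net and over $\mathbf n$ gives $\mathbb Q(\mathcal E_\delta^{\,c})\le m^{AT_0}e^{-c\delta^2n_*}$. By (5), $T_0\ln m=o(n_*)$, so (9) completes the proof. ∎

### B. An energy inequality

For $j\ge1$ we have $\varphi_j'(n)=\chi(pVq^{j-1}/n)$, where $\chi(z):=1-(1+z)e^{-z}$ increases strictly from $0$ to $1$. Hence the functions $\kappa_k:=\varphi_{k-1}'-\varphi_k'$, $k\ge1$, are nonnegative and sum to one.

Let $g(n)$ be $n-n_*$ clipped to $[-n_*/2,n_*/2]$, and write $g_x:=g(N(x))$. Define

$$H_j(n):=\int_{n_*}^ng(z)\varphi_j'(z)\,dz,\qquad\Psi_x:=\sum_{j\ge0}H_j(N(x-j)).$$

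Then

$$0\le H_j(n)\le\min\Big\{\frac{(n-n_*)^2}2,\ \frac{n_*}2|\varphi_j(n)-\varphi_j(n_*)|\Big\}.\tag{13}$$

**Lemma 5.** *For frames $s<t$ and $W:=\sum_{x=s}^t\eta_x^2$,*

$$\Psi_t+c\sum_{x=s+1}^{t-1}(g_{x+1}-g_x)^2\le\Psi_s+n_*\sqrt W+AW.$$

*Proof.* Shifting the summation index and using $\sum_k\kappa_k=1$ gives

$$\eta_x-\eta_{x-1}=\sum_{k\ge1}\int_{N(x-k)}^{N(x)}\kappa_k(z)\,dz,\qquad\Psi_x-\Psi_{x-1}=\sum_{k\ge1}\int_{N(x-k)}^{N(x)}g(z)\kappa_k(z)\,dz.$$

Hence $\Psi_x-\Psi_{x-1}+D_x=g_x(\eta_x-\eta_{x-1})$, where

$$D_x:=\sum_{k\ge1}\int_{N(x-k)}^{N(x)}(g_x-g(z))\,\kappa_k(z)\,dz.$$

Every term of $D_x$ is nonnegative because $g$ is nondecreasing.

Since $pV/n_*\ge p/2$, there is $k_0\ge2$ with $pVq^{k_0-2}/n_*\in[p/2,p/(2q))$. Let $k\in\{k_0,k_0+1\}$ and $z\in[n_*/2,3n_*/2]$. Then $\kappa_k(z)=\chi(\zeta)-\chi(q\zeta)$, where $\zeta$ lies in a compact subset of $(0,\infty)$ depending only on $p$. So $\kappa_k(z)\ge c$, and

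$$D_x\ge c\big[(g_x-g_{x-k_0})^2+(g_x-g_{x-k_0-1})^2\big].$$

Comparing both $g_{x+1}$ and $g_x$ with $g_{x-k_0}$ gives $(g_{x+1}-g_x)^2\le A(D_{x+1}+D_x)$.

Summation by parts yields

$$\Psi_t+\sum_{x=s+1}^tD_x=\Psi_s+g_t\eta_t-g_{s+1}\eta_s-\sum_{x=s+1}^{t-1}\eta_x(g_{x+1}-g_x).$$

The two boundary products total at most $n_*\sqrt W$. By Young's inequality, the last sum is at most $\frac12\sum_{x=s+1}^tD_x+AW$ in absolute value. The lemma follows. ∎

### C. Reaching and staying near the fixed point

*Proof of Theorem 2.* Assume $\mathcal E_\delta$. The constants below do not depend on $\delta$.

First apply Lemma 5 to $[K,T_0]$. Since $a_x\le m$, we have $W\le n_*m$, and in particular $|\eta_K|\le m$. By (13), $\Psi_K\le\frac{n_*}2(2m+\eta_K)\le2n_*m$. Using (5),

$$\sum_{x=K+1}^{T_0-1}\big[(g_{x+1}-g_x)^2+\eta_x^2\big]\le An_*m\le AKn_*^2.$$

The range of summation contains at least $K^4/2$ disjoint intervals of $K+1$ frames. On one of them, say $[s-K,s]$, the sum is at most $An_*^2/K^3$. By Cauchy–Schwarz, $g_x$ varies by at most $An_*/K$ on this interval. Also $|\eta_s|\le An_*/K$.

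If $g_x$ vanishes or changes sign on the interval, then $|g_x|\le An_*/K$ throughout it. Otherwise, the terms with $j\le K$ in

$$\eta_s=\sum_{j\ge0}\big(\varphi_j(N(s-j))-\varphi_j(n_*)\big)$$

have a common sign, and the remaining terms total at most $1$ in absolute value. Then $|N(s)-n_*|\le|\eta_s|+1$, and the same bound on $|g_x|$ follows. For large $m$ this bound is below the clipping level. Together with (13), it gives

$$|N(x)-n_*|\le An_*/K\le\varepsilon n_*\quad(s-K\le x\le s),\qquad\Psi_s\le An_*^2/K.$$

Now suppose that $t\in(s,T_0]$ is the first later frame with $|N(t)-n_*|>\varepsilon n_*$. Then $a_x\le2n_*$ on $[s,t]$, so $W\le2\delta^2n_*^2$ on this interval. Lemma 5 gives

$$\frac{\varepsilon^2n_*^2}2\le H_0(N(t))\le\Psi_t\le\Big(\frac AK+2\delta+A\delta^2\Big)n_*^2.$$

This is impossible if $\delta$ is small in terms of $p$ and $\varepsilon$, and $m$ is large. Thus $\mathcal E_\delta$ implies $|N(T_0)-n_*|\le\varepsilon n_*$, and Lemma 4 proves the theorem. ∎

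## Appendix C: Proofs of Theorem 3 and Corollary 1

Rule (B) applies. Chains under (B) and (S) that start from the same state can be coupled to agree up to and including the first frame without an empty position.

### A. Recovery from an arbitrary state

**Lemma 6.** *Let $m$ be large and $m\le V\le m^2$. From any state in frame $0$,*

$$\mathbb P\big(N(x)\ge1\text{ for }1\le x\le T_0+1\big)\ge e^{-A(\rho+T_0^2)}.$$

*Proof.* If $N(0)\ge m/2$, let $i$ be an empty position. Otherwise, let $i$ be an occupied position with at most $2\rho$ nodes. The event $F$ that $i$ is empty in frame $1$ has probability at least $p^{2\rho}(1-2/m)^V\ge e^{-A\rho}$. It imposes one condition on each node, so the nodes remain independent given $F$.

Condition on $F$. In the first case, each other empty position becomes occupied with probability at least $1-e^{-p}\ge p/2$. In the second case, each other occupied position stays occupied with probability at least $q$. Either way, the mean number of occupied positions in frame $1$ is at least $pqm/5$.

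This number is at most $m$, so it is at least $pqm/10$ with probability at least $pq/10$. When that happens, at least $pqm/20\ge T_0$ occupied positions hold at most $20\rho/(pq)$ nodes each. Choose distinct such positions $i_1,\dots,i_{T_0}$.

For each $s$, require that the latest of the next reselections of the nodes now in $i_s$ occurs in frame $s+1$. These events are independent, and their joint probability is at least

$$\prod_{s=1}^{T_0}pq^{s-1}(1-q^s)^{20\rho/(pq)}\ge e^{-A(\rho+T_0^2)},$$

because $\prod_{s\ge1}(1-q^s)>0$.

Suppose they all occur. We have $N(1)\ge1$. If $N(1),\dots,N(s)\ge1$, then no blind choice is made in frames $2,\dots,s+1$. Position $i_s$ is occupied through frame $s$, so nobody enters it, and it is empty in frame $s+1$. Induction completes the proof. ∎

Let $c_0$ be the constant of Theorem 2 for $\varepsilon=1/2$, and put $\beta:=e^{-c_0n_*/8}$. By (5), $\beta$ decays faster than any power of $m$.

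**Lemma 7.** *There is $c_1\in(0,1]$ such that, for large $m$ and $m\le V\le c_1m^2/\ln m$, from any state in frame $0$,*

$$\mathbb P\big(N(x)\ge1\text{ for }1\le x\le\lceil\beta^{-6}\rceil\big)\ge\beta/2.\tag{14}$$

*In the stationary state, $\mathbb P(N(x)=0)\le2\beta^5$.*

*Proof.* By (5), the bound in Lemma 6 is at least $\beta$ if $c_1$ is small and $m$ is large. Couple with an (S)-chain from frame $1$ onward. By Theorem 2, any given frame $x>T_0+1$ is the first frame after $0$ without an empty position with probability at most $\beta^8$. So the probability in (14) is at least $\beta-\lceil\beta^{-6}\rceil\beta^8\ge\beta/2$.

The mean return time to $\{N=0\}$ is therefore at least $\beta^{-5}/2$ from every state. By Kac's formula, a set of positive stationary probability has probability equal to the reciprocal of its mean return time. This gives the second claim. ∎

*Proof of Theorem 3(a).* The hypotheses force $m\to\infty$. Start coupled (B)- and (S)-chains from the stationary state of (B). By Lemma 7, they disagree by frame $\theta$ with probability at most $2\theta\beta^5$. Since $1/r\le Am\ln m$, the first claim of Lemma 3 carries over to (B). So does (8), and (2) follows.

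For (3), it remains to control the tail of $\sigma$. The coupling gives

$$\mathbb P(\sigma>\theta)\le Ae^{-cr\theta}+2\theta\beta^5.$$

The second term sums to $O(\beta)$ over $\theta\le\beta^{-2}$.

For larger $\theta$, combine (14) with Lemma 3 for the (S)-chain coupled from frame $1$. From any state,

$$\mathbb P(\sigma\le m^3+1)\ge\beta/2-Ae^{-crm^3}\ge\beta/4,$$

because $rm^3\ge pm^2/\ln m$ and $n_*\le m$. Hence

$$\sum_{\theta>\beta^{-2}}\mathbb P(\sigma>\theta)\le Am^3\beta^{-1}e^{-c/(\beta m^3)}\to0.$$

Thus $r\sigma$ is uniformly integrable along the sequence, and (3) follows from (1) and (2). ∎

*Proof of Corollary 1.* By (4), $pV/n_*$ is the unique solution $\lambda$ of the stated equation. Under (S), from any initial state, decompose frame $x=2T_0$ according to the age $b$ of the current reservation:

$$\mathbb P(\Lambda(x)=1)=\sum_{b=1}^{T_0}pq^{b-1}\,\mathbb E\Big[\Big(1-\frac{pq^{b-1}}{N(x-b)}\Big)^{V-1};\,N(x-b)\ge1\Big]+O(q^{T_0}).$$

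Theorem 2 and dominated convergence give the limit. It transfers to the stationary (B)-chain because the coupling fails with probability at most $4T_0\beta^5\to0$. ∎

### B. Collapse

*Proof of Theorem 3(b).* We take $A_1$ large. Since $\rho\ge A_1m/\ln m\ge A_1\sqrt m$, the load is large, $m\le\rho^2$, and $m/\ln\rho\le2\rho/A_1$. Put $\epsilon_0:=me^{-p\rho}$.

Condition on the state in frame $x-1$. Each node chooses any given selectable position with probability at least $p/m$. So all selectable positions are occupied in frame $x$, except with probability $\epsilon_0$. In particular, the chain leaves $\{N=0\}$ with probability at most $\epsilon_0$ per frame.

A non-selectable position with $j$ nodes becomes empty with probability $p^j$, independently of the other such positions. Since $1-p^j\ge e^{-p^j/q}$,

$$\mathbb P(N(x)=0\mid\text{state})\ge\exp\big(-\mathbb E[N(x)\mid\text{state}]/q\big)-\epsilon_0.\tag{15}$$

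Let $J:=\lfloor\ln\rho/(2\ell)\rfloor$. An empty position receives, in the next frame, a node that stays for $J$ frames with probability at least $1-e^{-p\sqrt\rho}\ge1/2$. From any initial state, each position is therefore empty in at most two of the frames $1,\dots,J$ on average. Hence $\mathbb E[N(x)]\le2m/J$ for some $1\le x\le J$. For this $x$, (15) and Jensen's inequality give

$$\mathbb P(N(x)=0)\ge e^{-2m/(qJ)}-\epsilon_0\ge\tfrac12e^{-p\rho/4}.$$

The mean hitting time of $\{N=0\}$ is thus at most $2Je^{p\rho/4}$ from every state. Decomposing the stationary chain at its last visit to this set yields

$$\mathbb P(N(x)\ge1)\le2J\epsilon_0e^{p\rho/4}\le e^{-p\rho/2}.$$

If $N(x-1)=0$, every other node independently reselects into the tagged node's position in frame $x$ with probability $p/m$. Therefore

$$\mathbb P(\Lambda(x)=1)\le e^{-p\rho/2}+(1-p/m)^{V-1}\le2e^{-p\rho/2}\le e^{-p\rho/3}.\qquad∎$$

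## Appendix D: Proof of Theorem 4

Constants may now depend on $\alpha$, and we may assume that $\rho$ is large. Put $J:=\lceil2/\alpha\rceil$ and $h:=pq^J\rho/2$. Let $\mathcal C_x$ be the candidate set for frame $x$, which is determined by frame $x-1$.

Consider the pairs $(x,i)$ with $1\le x\le J$ and $i\in\mathcal C_x$. There are at least $2m$ of them. Call a pair *heavy* if at least $h$ nodes select $i$ in frame $x$ and keep that reservation through frame $J$.

Given frame $x-1$, the number of such nodes is binomial with mean at least $2h$. By Chernoff's bound, a pair fails to be heavy with probability at most $e^{-h/4}$. By Markov's inequality, more than $m$ pairs are heavy, except with probability $Je^{-h/4}$.

In that case some position $i$ has two heavy pairs $(x',i)$ and $(x,i)$ with $x'<x$. It holds at least $h$ nodes in frame $x-1$ and still belongs to $\mathcal C_x$. Since the candidates are the least occupied positions, the following event occurs:

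$$G_x:=\{\text{every position outside }\mathcal C_x\text{ holds at least }h\text{ nodes in frame }x-1\}.$$

Now fix $x$ and condition only on a state in frame $x-1$ that satisfies $G_x$. The number of nodes in any position in frame $J$ dominates a binomial variable with mean at least $q^Jh$. For candidates, count the nodes that enter in frame $x$ and stay. For other positions, count the present nodes that stay. So each position holds exactly one node in frame $J$ with probability at most $Ae^{-c\rho}$.

Summing over $x$ and adding the exceptional event, the expected number of singletons in frame $J$ is at most $Ame^{-c\rho}$. By symmetry, this expectation equals $V\,\mathbb P(\Lambda(J)=1)$, which proves the theorem. ∎

## References

[1] M. Bezmenov, M. Frey, Z. Utkovski and S. Stanczak, "An Age of Information characterization of SPS," arXiv:2412.14616.

[2] A. Rolich, I. Turcanu, A. Vinel and A. Baiocchi, "Impact of persistence on the Age of Information in 5G NR-V2X sidelink communications," in *Proc. MedComNet*, 2023.

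[3] A. Rolich, I. Turcanu, A. Vinel and A. Baiocchi, "Understanding the impact of persistence and propagation on the Age of Information of broadcast traffic in 5G NR-V2X sidelink communications," *Computer Networks*, vol. 248, 110503, 2024.

[4] X. Wang, R. A. Berry, I. Vukovic and J. Rao, "A fixed-point model for semi-persistent scheduling of vehicular safety messages," arXiv:1808.09928.

[5] L. Cao, Z. Liu and L. Zhang, "Toward 6G sidelink reliability: MAC PRR modeling for NR Mode 2 SPS and ns-3 validation," arXiv:2309.16680.

[6] A. Rolich, M. Tricco, S. Paroli, M. Yildiz and A. Baiocchi, "Repeated contention scheduling: A novel resource allocation algorithm toward 6G vehicular networks," arXiv:2607.06103.

[7] ETSI EN 300 652, *High Performance Radio Local Area Network (HIPERLAN) Type 1; Functional Specification*.

[8] P. Kirschenhofer and H. Prodinger, "The number of winners in a discrete geometrically distributed sample," *Ann. Appl. Probab.*, vol. 6, 1996.

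[9] L. Kleinrock and S. S. Lam, "Packet switching in a multiaccess broadcast channel: Performance evaluation," *IEEE Trans. Commun.*, vol. 23, 1975.

[10] M. G. Crandall and A. Majda, "Monotone difference approximations for scalar conservation laws," *Math. Comp.*, vol. 34, 1980.

[11] F. Bouchut, "Construction of BGK models with a family of kinetic entropies for a given system of conservation laws," *J. Stat. Phys.*, vol. 95, 1999.
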